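# A near-linear time approximation scheme for multiobjective spanning trees via weighted sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The supported solutions of a $p$-objective minimization problem approximate it within a factor of $p$ and in general no better. For maximization problems they give no comparable guarantee. We show that, on matroids, the single objective algorithm can nevertheless do almost all the work of an approximation scheme.

Fix $p\ge2$ and consider the bases of a matroid with $m$ elements under $p$ linear objectives with coefficients in $\{0,\dots,U\}$, each to be minimized or maximized. Let $L=\varepsilon^{-1}\log(2mU)$. We give a deterministic algorithm that computes $L^{O(p)}$ minimum weight bases and reduces the instance to $L^{O(p)}$ minors with $(\varepsilon^{-1}\log 2m)^{O(p)}$ elements each. The reduction is exact in one objective and loses a factor of $1+\varepsilon$ in the others.

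For spanning trees, this yields a $(1+\varepsilon,\dots,1+\varepsilon)$-approximation of the whole Pareto set in time $mL^{O(p)}+L^{O(p^2)}$. For every fixed $p$, the scheme is fully polynomial and near-linear in the size of the graph.

## 1. Introduction

A network is rarely judged by a single number. When several costs are attached to its edges, there is usually no best spanning tree, and the number of nondominated cost vectors can be exponential. One therefore asks for a small set of solutions that contains a good substitute for every feasible solution.

There are two standard ways to compute such a set. The *weighted sum scalarization* runs the single objective algorithm on linear combinations of the objectives. It is fast, but it finds only the so-called *supported* solutions. A *multiobjective fully polynomial-time approximation scheme* (MFPTAS) attains any desired accuracy, but at a much higher cost. This raises the question of whether the accuracy of an MFPTAS can be had at essentially the cost of solving weighted sum problems. We answer it affirmatively for spanning trees.

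### 1.1. Previous work

Bazgan, Ruzika, Thielen, and Vanderpooten [4] determine what supported solutions can achieve. For minimization problems with objective values between $\mathrm{LB}$ and $\mathrm{UB}$, they obtain a factor of $p+\varepsilon$ from $O((\varepsilon^{-1}\log(\mathrm{UB}/\mathrm{LB}))^{p-1})$ weighted sum problems. They show that supported solutions give no factor below $p$, even for spanning trees, and no bounded factor for maximization. They also point out the trade-off between the speed of their method and the accuracy of an MFPTAS.

Papadimitriou and Yannakakis [20] derive an MFPTAS for spanning trees from the pseudopolynomial algorithm of Barahona and Pulleyblank [3]. Related schemes treat the biobjective problem [17] and the min-max problem [1]. These methods expand a determinant with polynomial entries whose order is about the number $n$ of vertices. Their running times are far from linear already for $p=2$, and the exponent of $n$ grows with $p$.

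A second line of work guesses the expensive elements of a solution and treats the remaining ones by a relaxation. For two objectives, Ravi and Goemans [21] obtain the guarantee $(1,2)$ in near-linear time and $(1,1+\varepsilon)$ in time $n^{O(1/\varepsilon)}$. Hassin and Levin [15] remove $\varepsilon$ from the exponent of $n$. Grandoni, Ravi, Singh, and Zenklusen [14] handle matroids with any fixed number of budgets, which leads to approximations that are exact in one objective [16]. All these schemes are exponential in $1/\varepsilon$. For matroids given by an oracle, even a single linear constraint rules out a fully polynomial scheme [8].

Chekuri, Quanrud, and Torres [6] approximately solve and round the linear relaxation for spanning trees in near-linear time. This does not give a factor of $1+\varepsilon$ when single edges can be expensive. For restricted shortest paths, a near-linear time approximation algorithm has recently been given by Ashvinkumar [2]. We are not aware of a near-linear time MFPTAS for spanning trees for any $p\ge2$.

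### 1.2. Our contribution

Our main result, Theorem 3.6, reduces a multiobjective problem on an arbitrary matroid to few problems on very small minors. The reduction accesses the matroid only through the single objective algorithm. For spanning trees, the minors can be handled by determinants, which gives the near-linear MFPTAS (Theorem 4.1). In particular, min-max and max-min spanning tree with a fixed number of scenarios have near-linear fully polynomial schemes. For fixed $\varepsilon$, we also obtain a near-linear $(1+\varepsilon)$-approximation for the minimum spanning tree problem with one strict budget (Corollary 4.3).

The lower bounds of [4] are avoided by scalarizing a different objective vector. We group elements with almost equal costs into classes and take weighted sums of the first objective and the *number of elements chosen from each class*. The proof then has three steps.

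1. The weights can be adjusted quickly until each class count is close to a prescribed increasing function of its weight.
2. All supported bases with class counts near a given one lie in one small minor, which can be found by the same procedure.
3. A short list of reference bases comes close, in class counts, to a substitute for every base.

The main difficulty in the third step is that the expensive elements can be chosen in exponentially many ways. We add a small strictly convex term to the weighted sum, so that a coarse grid of multipliers suffices for each such choice. We then show that, for a fixed multiplier, one reference base serves all the choices at once.

Several ingredients have predecessors. Bases with prescribed class counts are studied in [12, 13], and the distinction between expensive and cheap elements is used in [14, 15, 21]. Small representative sets for budgeted matroid problems appear in [7]. Eisenbrand, Rohwedder, and Węgrzycki [11] prove proximity bounds for matroids with small integer weights. Lemma 2.2 is a form of the gross substitutes property [18], the proof of Lemma 3.1 adapts a price adjustment argument for market equilibria [9], and smoothing by a strongly convex term is standard in convex optimization [19].

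Section 2 collects definitions and basic facts. Section 3 contains the reduction, Section 4 its applications, and Section 5 open questions. One technical proof is given in the appendix.

## 2. Preliminaries

Let $M$ be a matroid of rank $r$ on $E=\{1,\dots,m\}$, where $m\ge2$. We identify bases with their incidence vectors and denote their convex hull by $P$. The objectives $f_1,\dots,f_p:E\to\{0,\dots,U\}$, with $U\ge1$, are extended linearly. The number $p\ge2$ is constant, and $d:=p-1$. We assume without loss of generality that $1/\varepsilon$ is a positive integer, and we put $L:=\varepsilon^{-1}\log_2(2mU)$.

### 2.1. Notions of approximation

**Definition 2.1.** A base $B$ *$(\alpha_1,\dots,\alpha_p)$-approximates* a base $B^*$ if $f_j(B)\le\alpha_jf_j(B^*)$ for every minimized objective and $\alpha_jf_j(B)\ge f_j(B^*)$ for every maximized objective. A set of bases is an *$\alpha$-approximation* if every base is $\alpha$-approximated by one of its members.

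It is convenient to replace $f_1$ by
$$c(e):=\pm 8m^4f_1(e)+2me^2+e,$$
with the plus sign if $f_1$ is minimized and the minus sign otherwise. Let $C:=\max_e|c(e)|\le 11m^4U$. Since $0<2me^2+e\le3m^3$, the inequality $c(B)\le c(B^*)$ implies that $B$ is at least as good as $B^*$ in $f_1$.

Moreover, the differences $c(e)-c(e')$ are distinct for distinct ordered pairs with $e\neq e'$. Indeed, the residue of the difference modulo $8m^4$ determines $2m(e^2-e'^2)+(e-e')$. The residue of this number modulo $2m$ determines $e-e'$, and then $e+e'$ is determined as well.

### 2.2. Minimum weight bases

For $w\in\mathbb R^E$, let $\mathrm{Greedy}(w)$ be the base consisting of the elements that are not spanned by their predecessors in the order of increasing weight. Ties are broken by index unless stated otherwise. A *call* is one computation of such a base. After sorting, any exact algorithm for minimum weight bases can perform a call, using the weights $1,\dots,m$.

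We use the following standard facts.

- **(G1)** An element $e$ spanned by $\{e':w(e')<w(e)\}$ is in no minimum base. An element $e$ not spanned by $\{e'\ne e:w(e')\le w(e)\}$ is in every minimum base.
- **(G2)** Let $B$ be a minimum base. If the weight of one element $e$ is raised, then $B$ or some base $B-e+e'$ is minimum afterwards. If it is lowered, then $B$ or some base $B+e-e'$ is minimum afterwards.

**Lemma 2.2.** *Let $A$ be a minimum base for $w$, let $x$ minimize $w'$ over $P$, and let $S=\{e:w'(e)>w(e)\}$. Then $x(S)\le|A\cap S|$.*

*Proof.* Choose $t>0$ so small that $w'':=w'-t\mathbf 1_S$ still exceeds $w$ on $S$. Change $w$ into $w''$ one coordinate at a time. Weights rise only inside $S$ and fall only outside $S$. By (G2), we arrive at a $w''$-minimum base $A''$ with $|A''\cap S|\le|A\cap S|$. Adding $w'(x)\le w'(A'')$ and $w''(A'')\le w''(x)$ gives $x(S)\le|A''\cap S|$. ∎

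### 2.3. Weighted sums of class counts

Let $E_1,\dots,E_K$ be a partition of $E$ into nonempty *classes*, and let $z_i(x):=x(E_i)$. For $\pi\in\mathbb R^K$ and $e\in E_i$, put $c^\pi(e):=c(e)+\pi_i$. Thus,
$$c^\pi(x)=c(x)+\sum_{i=1}^K\pi_iz_i(x).$$

**Definition 2.3.** A base is *$\pi$-optimal* if it minimizes $c^\pi$. It is *class-supported* if it is $\pi$-optimal for some $\pi$.

Adding a constant to all $\pi_i$ does not change the optimal bases. Hence the class-supported bases are exactly the supported solutions of the minimization problem with objectives $(c,z_1,\dots,z_K)$. We put
$$\Delta:=8K^3,\qquad \Omega:=K(2C+1).$$

**Lemma 2.4.**

(a) *Under $c^\pi$, no two elements of one class have equal weight, and each class has at most $K-1$ elements that are tied with another element. The symmetric difference of two $\pi$-optimal bases has at most $K^2$ elements.*

(b) *Every class-supported base is $\rho$-optimal for some $\rho$ with $\max_i\rho_i-\min_i\rho_i\le\Omega$.*

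*Proof.* Since the differences of $c$ are distinct, there is no tie within a class and at most one tie between any two classes. By (G1), an untied element is in all $\pi$-optimal bases or in none. This proves (a).

For (b), sort the coordinates of $\rho$ and shrink every gap larger than $2C+1$ to $2C+1$. This changes no comparison between the weights of two elements. ∎

## 3. A reduction to small minors

Subsection 3.1 shows how to enclose all class-supported bases near a given one in a small minor. Subsection 3.2 constructs the bases around which this has to be done. Subsection 3.3 combines the two.

### 3.1. Enclosing nearby supported bases

Both parts rely on the following lemma, which is proved in the appendix.

**Lemma 3.1.** *Let $q$ be an odd positive integer, and let*
$$D_i(t)=\tau_i+\alpha_i(t-\beta_i)^q\qquad(i=1,\dots,K)$$
*with rational $\tau_i,\beta_i$ and rational $\alpha_i>0$. Let $\lambda$ bound the encoding length of each of these numbers and of $m$ and $C$. With $(qK\lambda)^{O(1)}$ calls and $m(qK\lambda)^{O(1)}$ further time, one can compute a vector $\pi$ of encoding length $(qK\lambda)^{O(1)}$ such that $A=\mathrm{Greedy}(c^\pi)$ satisfies*
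$$|z_i(A)-D_i(\pi_i)|\le\Delta\qquad(i=1,\dots,K).$$

**Proposition 3.2.** *Let $A$ be a class-supported base and $k$ a positive integer. With $2K$ applications of Lemma 3.1 and $2K$ further calls, one can compute sets $I\subseteq A\subseteq J$ with*
$$|J\setminus I|\le2K^2(k+2\Delta+3)$$
*such that every class-supported base $B$ with $\|z(B)-z(A)\|_\infty\le k$ satisfies $I\subseteq B\subseteq J$.*

*Proof.* Let $k':=k+2\Delta+2$ and fix a class $\ell$. We construct $J_\ell=J\cap E_\ell$ and $I_\ell=I\cap E_\ell$. Let $B$ be any base as in the statement, and let $\rho$ be a vector for $B$ as in Lemma 2.4(b). The construction will not depend on $B$.

*The set $J_\ell$.* Put $\tau_i:=z_i(A)-k'$ for $i\ne\ell$ and $\tau_\ell:=z_\ell(A)+(K-1)k'$. Lemma 3.1 with $D_i(t)=\tau_i+t/\Omega$ yields $\pi$ and a $\pi$-optimal base $A^+$ with
$$|z_i(A^+)-\tau_i-\pi_i/\Omega|\le\Delta\quad\text{for all }i.$$
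Both $z(A^+)$ and $\tau$ sum to $r$, so the mean of the $\pi_i$ has absolute value at most $\Delta\Omega$.

Let $S$ be the set of classes that maximize $\rho_i-\pi_i$. For $i\in S$ and every class $j$,
$$\pi_i-\pi_j\le\rho_i-\rho_j\le\Omega.\tag{1}$$
Averaging over $j$ gives $\pi_i\le(\Delta+1)\Omega$, and hence
$$z_i(A^+)\le\tau_i+2\Delta+1\qquad(i\in S).\tag{2}$$

After a common shift of the $\rho_i$, we have $S=\{i:\rho_i>\pi_i\}$. Lemma 2.2 therefore gives $\sum_{i\in S}z_i(B)\le\sum_{i\in S}z_i(A^+)$. If $\ell\notin S$, then (2) gives $z_i(A^+)\le z_i(A)-k-1<z_i(B)$ for all $i\in S$, a contradiction. Thus $\ell\in S$. Since $B=A$ is an admissible choice, (2) also shows that $z_\ell(A^+)\le z_\ell(A)+Kk'$.

Let $J_\ell$ consist of those $e\in E_\ell$ that are not spanned by $\{e':c^\pi(e')<c^\pi(e)\}$. It is found by one call in which ties are broken in favor of $E_\ell$. Its untied elements belong to $A^+$, so
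$$|J_\ell|\le z_\ell(A)+K(k'+1).$$
By (1) with $i=\ell$, every element that is cheaper than $e\in E_\ell$ under $c^\pi$ is also cheaper than $e$ under $c^\rho$. Hence (G1) gives $B\cap E_\ell\subseteq J_\ell$.

*The set $I_\ell$.* Now put $\tau_i:=z_i(A)+k'$ for $i\ne\ell$ and $\tau_\ell:=z_\ell(A)-(K-1)k'$. Obtain a new vector $\pi$ and a base $A^-$ in the same way. Let $S$ be the set of classes that minimize $\rho_i-\pi_i$. For $i\in S$ and all $j$, we have $\pi_i-\pi_j\ge\rho_i-\rho_j\ge-\Omega$, and consequently $z_i(A^-)\ge\tau_i-2\Delta-1$.

Lemma 2.2, with the roles of the two weight vectors exchanged, gives $\sum_{i\in S}z_i(A^-)\le\sum_{i\in S}z_i(B)$. As before, this forces $\ell\in S$, and $z_\ell(A^-)\ge z_\ell(A)-Kk'$.

Let $I_\ell$ consist of those $e\in E_\ell$ that are not spanned by $\{e'\ne e:c^\pi(e')\le c^\pi(e)\}$. It is found by one call in which ties are broken against $E_\ell$. It contains all untied elements of $A^-\cap E_\ell$, so
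$$|I_\ell|\ge z_\ell(A)-K(k'+1).$$
Because $\ell\in S$, the inequality $c^\rho(e')\le c^\rho(e)$ with $e\in E_\ell$ implies $c^\pi(e')\le c^\pi(e)$. Hence (G1) gives $I_\ell\subseteq B$.

Taking $B=A$ shows that $I_\ell\subseteq A\cap E_\ell\subseteq J_\ell$. Thus $|J_\ell\setminus I_\ell|\le2K(k'+1)$, and summing over $\ell$ completes the proof. ∎

### 3.2. A short list of reference bases

Let $\delta:=\varepsilon/28$. Fix a *scale vector* $b=(b_2,\dots,b_p)$ whose entries are powers of two in $[1,2mU]$. A base $B^*$ *fits* $b$ if $f_j(B^*)\le b_j$ for all $j\ge2$.

For $j\ge2$, round $\min\{2,f_j(e)/b_j\}$ up to the nearest number of the form $(\delta/m)(1+\delta)^l$ with an integer $l\ge0$. At most
$$\kappa:=1+\lceil\log_{1+\delta}(2m/\delta)\rceil$$
values occur. Elements with the same rounded vector form a class, so $K\le\kappa^d$. Let $a^i\in\mathbb R^d_{>0}$ be the vector of class $i$, and put
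$$u_i:=\|a^i\|_\infty,\qquad y_i(x):=u_iz_i(x),\qquad W(x):=\sum_iz_i(x)\,a^i .$$
For $x,x'\in P$, we have
$$\|y(x)\|_1\le d\,\|W(x)\|_\infty,\qquad\|W(x)-W(x')\|_\infty\le\|y(x)-y(x')\|_1.\tag{3}$$

**Lemma 3.3.** *If $B^*$ fits $b$, then $\|W(B^*)\|_\infty\le1+2\delta$. If, in addition, a base $B$ satisfies $\|W(B)-W(B^*)\|_\infty\le5\delta$, then $|f_j(B)-f_j(B^*)|\le7\delta b_j$ for all $j\ge2$.*

*Proof.* If no value of an element of a base $X$ was truncated at $2$, then
$$f_j(X)/b_j\le W_j(X)\le(1+\delta)f_j(X)/b_j+\delta .$$
This applies to $B^*$ and gives the first claim. It also applies to $B$, because $\|W(B)\|_\infty\le1+7\delta<2$.

Let $X$ be the one of the two bases with the smaller value of $f_j$, and let $X'$ be the other. Since $f_j(X)\le b_j$, we obtain $f_j(X')/b_j\le W_j(X)+5\delta\le f_j(X)/b_j+7\delta$. ∎

Call class $i$ and its elements *heavy* if $u_i>\delta/K$, and *light* otherwise. If $B^*$ fits $b$, then $\|y(B^*)\|_1\le2d$ by (3). Hence $B^*$ has at most
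$$h:=2dK/\delta$$
heavy elements. We associate with $B^*$ the polytope
$$P^*:=\{x\in P:\ z_i(x)=z_i(B^*)\text{ for all heavy }i\},$$
which is used only in the analysis.

Next, we define the smoothed weighted sums. Put
$$q:=2d+1,\qquad\eta:=\frac{\delta}{4d^2},\qquad\gamma:=\frac{\eta\delta}{13d^2q\kappa},$$
and, for $s>0$ and $\nu\in\mathbb R^d$,
$$R(x):=\frac q{q+1}\sum_i|y_i(x)|^{1+1/q},\qquad\Psi_{s,\nu}(x):=c(x)+s\bigl(\nu\cdot W(x)+\eta R(x)\bigr).$$
The function $R$ is convex and continuously differentiable. On the region $\|y\|_1\le2d$, it is at most $4d^2$ and is $2d$-Lipschitz in $y$ with respect to the $\ell_1$-norm.

Let $\mathcal G$ be the set of pairs $(s,\nu)$ in which $s\in[1,4mC/\delta]$ is an integer power of $1+\gamma$ and $\nu\in(\gamma\mathbb Z)^d$ satisfies $\|\nu\|_1\le1$. Since $1/\gamma=L^{O(1)}$, we have $|\mathcal G|=L^{O(p)}$.

**Lemma 3.4.** *If $B^*$ fits $b$, then there is a pair $(s,\nu)\in\mathcal G$ such that every minimizer $x$ of $\Psi_{s,\nu}$ over $P^*$ satisfies*
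$$c(x)\le c(B^*)+3\delta\qquad\text{and}\qquad\|W(x)-W(B^*)\|_\infty\le4\delta.$$

*Proof.* We first find suitable real multipliers. Let
$$\Phi(x):=\|W(x)-W(B^*)\|_\infty+\eta R(x),$$
so that $\Phi\ge0$ and $\Phi(B^*)\le\delta$. Let $x^*$ minimize $c+\Phi$ over $P^*$ subject to $\Phi\le3\delta$.

The point $B^*$ satisfies this constraint strictly. By Lagrangian duality, there is $\mu\ge0$ such that $\mu\Phi(x^*)=3\delta\mu$ and $x^*$ minimizes $c+s^*\Phi$ over $P^*$, where $s^*:=1+\mu$. Comparing $x^*$ with $B^*$ gives
$$c(x^*)\le c(B^*)+s^*\delta-3\delta(s^*-1)=c(B^*)+3\delta-2\delta s^*.\tag{4}$$
As $c(B^*)-c(x^*)\le2mC$, it follows that $s^*\le2mC/\delta$.

The first-order optimality condition at $x^*$ provides a subgradient $\nu^*$ of the maximum norm, so $\|\nu^*\|_1\le1$, such that $x^*$ minimizes $\Psi^*:=\Psi_{s^*,\nu^*}$ over $P^*$. Round $s^*$ up to a power $s$ of $1+\gamma$. Round each coordinate of $\nu^*$ toward zero to a multiple of $\gamma$, obtaining $\nu$. Then $(s,\nu)\in\mathcal G$.

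Let $x$ minimize $\Psi:=\Psi_{s,\nu}$ over $P^*$. We claim that
$$\|y(x)-y(x^*)\|_1\le\delta.\tag{5}$$
Suppose not. Choose $x'$ on the segment from $x^*$ to $x$ such that $v:=y(x')-y(x^*)$ has $\|v\|_1=\delta$. Convexity gives $\Psi(x')\le\Psi(x^*)$.

By (3), the segment from $x^*$ to $x'$ lies in the region $\|y\|_1\le d(1+5\delta)+\delta\le2d$. Parametrize it by $[0,1]$. At interior points, $y_i>0$ whenever $v_i\ne0$, and the second derivative of $R$ along the segment is
$$\frac1q\sum_{i:v_i\ne0}v_i^2\,y_i^{1/q-1}\ \ge\ \frac{\|v\|_1^2}{q\sum_iy_i^{1-1/q}}\ \ge\ \frac{\delta^2}{2dq\kappa}.$$
The first step is the Cauchy–Schwarz inequality. The second uses Hölder's inequality and $K^{1/q}\le\kappa$. Since $x^*$ minimizes $\Psi^*$, we conclude that
$$\Psi^*(x')-\Psi^*(x^*)\ge\frac{s^*\eta\delta^2}{4dq\kappa}.$$

On the other hand, $\Psi-\Psi^*=(s\nu-s^*\nu^*)\cdot W+(s-s^*)\eta R$, where $\|s\nu-s^*\nu^*\|_1\le(d+1)\gamma s^*$ and $0\le s-s^*\le\gamma s^*$. Between $x^*$ and $x'$, this function changes by at most
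$$(d+1+2d\eta)\gamma s^*\delta\le3d\gamma s^*\delta<\frac{s^*\eta\delta^2}{4dq\kappa}.$$
Thus $\Psi(x')>\Psi(x^*)$, a contradiction. This proves (5).

The bound on $W(x)$ follows from (3), (5), and $\Phi(x^*)\le3\delta$. Finally, $\Psi(x)\le\Psi(x^*)$ and (5) give
$$c(x)\le c(x^*)+s(1+2d\eta)\delta\le c(x^*)+2\delta s^*.$$
Together with (4), this proves the bound on $c(x)$. ∎

We now define a *reference base* $A_{s,\nu}$ for each $(s,\nu)\in\mathcal G$. Apply Lemma 3.1 to the restriction of $M$ to the light elements, if there are any, with
$$D_i(t):=\frac1{u_i}\left(\frac{t-s\,\nu\cdot a^i}{s\eta u_i}\right)^{q}.\tag{6}$$
A call on this restriction is a call on $M$ in which the heavy elements come last. Extend the resulting vector $\pi$ to the heavy classes by a value so large that the heavy elements again come last, and let $A_{s,\nu}:=\mathrm{Greedy}(c^\pi)$.

This base is class-supported and satisfies $|z_i(A_{s,\nu})-D_i(\pi_i)|\le\Delta$ for all light $i$. It has the smallest possible number of heavy elements. Most importantly, it does not depend on $B^*$.

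**Proposition 3.5.** *Let $k:=K(\Delta+h)+1$. If $B^*$ fits $b$, then there are a pair $(s,\nu)\in\mathcal G$ and a class-supported base $B$ such that*
$$c(B)\le c(B^*),\qquad\|W(B)-W(B^*)\|_\infty\le5\delta,\qquad\|z(B)-z(A_{s,\nu})\|_\infty\le k.$$

*Proof.* Take $(s,\nu)$ and $x$ from Lemma 3.4. Let $A:=A_{s,\nu}$, and let $\pi$ be the vector defining $A$.

The point $x$ minimizes the linear function $\nabla\Psi_{s,\nu}(x)$ over $P^*$. Dualize the equations that fix the heavy counts. By linear programming duality, $x$ minimizes $c^\rho$ over all of $P$ for a vector $\rho$ with
$$\rho_i=s\bigl(\nu\cdot a^i+\eta u_i\,y_i(x)^{1/q}\bigr)\qquad\text{for all light }i.$$
By (6), this means that $z_i(x)=D_i(\rho_i)$ for all light $i$.

Let $\xi_i:=z_i(x)-z_i(A)$ and $S:=\{i:\rho_i>\pi_i\}$. Lemma 2.2 and $\sum_i\xi_i=0$ give
$$\sum_{i\in S}\xi_i\le0\le\sum_{i\notin S}\xi_i.$$
For a light class, monotonicity of $D_i$ gives $\xi_i\ge-\Delta$ if $i\in S$ and $\xi_i\le\Delta$ if $i\notin S$. For a heavy class, $|\xi_i|\le h$, since both $B^*$ and $A$ have at most $h$ heavy elements. So every term of the left sum is at least $-(\Delta+h)$, and every term of the right sum is at most $\Delta+h$. It follows that
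$$\|z(x)-z(A)\|_\infty\le K(\Delta+h).\tag{7}$$

It remains to round $x$. The polytope
$$Q:=\{x'\in P:\ \lfloor z_i(x)\rfloor\le z_i(x')\le\lceil z_i(x)\rceil\text{ for all }i\}$$
is the intersection of $P$ with the base polytope of a generalized partition matroid. By Edmonds' theorem [10], the intersection of two matroid base polytopes has integral vertices. Hence $c$ is minimized over $Q$ by a base $B$. Dualizing the count constraints shows that $B$ is class-supported.

As $x\in Q$, we have $c(B)\le c(x)<c(B^*)+1$, and so $c(B)\le c(B^*)$ by integrality. The heavy counts of $x$ are integers and are preserved. Each light count changes by at most one, so $\|y(B)-y(x)\|_1\le K\cdot\delta/K=\delta$. The other two claims now follow from (3), Lemma 3.4, and (7). ∎

### 3.3. The algorithm

Propositions 3.2 and 3.5 suggest enclosing the neighborhood of every reference base in a minor. This is Algorithm 1.

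> **Algorithm 1.** Reduction to small minors
>
> **input:** objectives $f_1,\dots,f_p$, accuracy $\varepsilon$, an exact algorithm for minimum weight bases of $M$
>
> **output:** a family $\mathcal F$ of pairs $(I,J)$ with $I\subseteq J\subseteq E$
>
> 1. Set $\mathcal F\leftarrow\emptyset$.
> 2. For each scale vector $b$, form the classes of Subsection 3.2. Then, for each $(s,\nu)\in\mathcal G$:
>    - compute the reference base $A_{s,\nu}$;
>    - apply Proposition 3.2 to $A_{s,\nu}$ with $k=K(\Delta+h)+1$;
>    - add the resulting pair $(I,J)$ to $\mathcal F$.
> 3. Return $\mathcal F$.

For each $(I,J)\in\mathcal F$, the set $I$ is independent and $J$ is spanning. The bases $B$ with $I\subseteq B\subseteq J$ are therefore exactly the unions of $I$ with the bases of the minor $(M|J)/I$.

**Theorem 3.6.** *Let $p\ge2$ be fixed. For any matroid and any objectives $f_1,\dots,f_p:E\to\{0,\dots,U\}$, each minimized or maximized, Algorithm 1 uses $L^{O(p)}$ calls and $mL^{O(p)}$ further time. It returns $L^{O(p)}$ pairs $(I,J)$, each with*
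$$|J\setminus I|\le(\varepsilon^{-1}\log_2 2m)^{O(p)}.$$
*For every base $B^*$, there are a returned pair $(I,J)$ and a base $B$ with $I\subseteq B\subseteq J$ such that $B$ is at least as good as $B^*$ in $f_1$ and*
$$(1+\varepsilon)^{-1}f_j(B^*)\le f_j(B)\le(1+\varepsilon)f_j(B^*)\qquad(j=2,\dots,p).$$

*Proof.* Given $B^*$, let $b_j$ be the smallest power of two that is at least $\max\{1,f_j(B^*)\}$. Then $B^*$ fits $b$. Let $(s,\nu)$ and $B$ be as in Proposition 3.5. By Proposition 3.2, the pair computed for $b$ and $(s,\nu)$ satisfies $I\subseteq B\subseteq J$.

The claim on $f_1$ follows from $c(B)\le c(B^*)$. For $j\ge2$, Lemma 3.3 gives $|f_j(B)-f_j(B^*)|\le\varepsilon b_j/4$. If $f_j(B^*)=0$, then $b_j=1$ and integrality gives $f_j(B)=0$. Otherwise, $b_j<2f_j(B^*)$, so the ratio $f_j(B)/f_j(B^*)$ lies in $[1-\varepsilon/2,1+\varepsilon/2]\subseteq[(1+\varepsilon)^{-1},1+\varepsilon]$.

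There are $L^{O(p)}$ choices of $b$ and $(s,\nu)$. The quantities $K$, $\Delta$, $h$, and $k$ are all $(\varepsilon^{-1}\log_2 2m)^{O(p)}$, so Proposition 3.2 gives the bound on $|J\setminus I|$. All numbers passed to Lemma 3.1 are rationals of encoding length $L^{O(1)}$. The bounds on calls and time follow. ∎

## 4. Applications

By Theorem 3.6, a slow approximation scheme needs to be run only on small minors. Throughout this section, $N=L^{O(p)}$ is a positive upper bound on their number of elements. Since $f_j(I)\ge0$, a multiplicative guarantee within a minor remains valid after $I$ is added to both bases.

### 4.1. A fully polynomial scheme for spanning trees

**Theorem 4.1.** *Let $p\ge2$ be fixed. Consider a connected undirected graph with $m$ edges and $p$ linear objectives with coefficients in $\{0,\dots,U\}$, each minimized or maximized. A $(1+\varepsilon,\dots,1+\varepsilon)$-approximation consisting of $O(L^{p-1})$ spanning trees can be computed deterministically in time*
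$$mL^{O(p)}+L^{O(p^2)}.$$
*If the coefficients of $f_1$ are at most $U_1$, where $1\le U_1\le U$, then a $(1,1+\varepsilon,\dots,1+\varepsilon)$-approximation can be computed in time $mL^{O(p)}+U_1L^{O(p^2)}$.*

*Proof.* Let $\varepsilon':=\varepsilon/4$. Run Algorithm 1 with accuracy $\varepsilon'$, using Kruskal's algorithm for the calls. For each pair $(I,J)$, delete $E\setminus J$ and contract $I$. This takes time $mL^{O(p)}$ in total and yields connected multigraphs with at most $N$ edges.

On each of these graphs, we use the method of [3, 20]. For every vector $(b_1,\dots,b_p)$ of powers of two in $[1,2mU]$, discard the edges with $f_j(e)>b_j$ for some $j$. Give each remaining edge the monomial $\prod_jX_j^{g_j(e)}$, where
$$g_j(e):=\left\lfloor\frac{4Nf_j(e)}{\varepsilon'b_j}\right\rfloor\le\frac{4N}{\varepsilon'}.$$

By the matrix-tree theorem, the determinant of the reduced weighted Laplacian equals $\sum_T\prod_jX_j^{g_j(T)}$, where $T$ ranges over the spanning trees. It can be computed with $N^{O(1)}$ ring operations [5], and thus in time $(N/\varepsilon')^{O(p)}=L^{O(p^2)}$. For each monomial that occurs, we find one corresponding tree. To do so, we scan the edges and delete an edge whenever the monomial still occurs without it.

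Let $T$ be any spanning tree of the minor, and let $b_j$ be the smallest power of two that is at least $\max\{1,f_j(T)\}$. For this vector, we find a tree $T'$ with $g(T')=g(T)$. Then $|f_j(T')-f_j(T)|\le\varepsilon'b_j/4$ for all $j$. As in the proof of Theorem 3.6, the values $f_j(T')$ and $f_j(T)$ are within a factor of $1+\varepsilon'$ of each other.

We now have $L^{O(p^2)}$ candidates $I\cup T'$, each stored as $T'$, its objective vector, and a pointer to $I$. Group them by the values $\lfloor\log_{1+\varepsilon'}f_j\rfloor$ for $j\ge2$, treating $f_j=0$ as a separate value. From each of the $O(L^{p-1})$ groups, output a candidate that is best in $f_1$. The three stages together lose a factor of at most $(1+\varepsilon')^3\le1+\varepsilon$.

For the second statement, use $g_1:=f_1$ and omit $b_1$. For each exponent vector of $X_2,\dots,X_p$, recover only a tree with the best exponent of $X_1$. With Kronecker substitution and fast integer multiplication, each determinant takes time $U_1L^{O(p^2)}$. No stage now loses anything in $f_1$. ∎

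Choosing the best tree from the computed set gives the following consequence for the robust problem studied in [1] and its maximization counterpart.

**Corollary 4.2.** *For a fixed number $p$ of scenarios with edge weights in $\{0,\dots,U\}$, the problems $\min_T\max_jf_j(T)$ and $\max_T\min_jf_j(T)$ over spanning trees $T$ can be approximated within $1+\varepsilon$ in time $mL^{O(p)}+L^{O(p^2)}$.*

### 4.2. One exact objective on arbitrary matroids

We use the following result of Grandoni, Ravi, Singh, and Zenklusen [14]. Suppose that a matroid with $N$ elements is given by an independence oracle, together with budgets on $f_2,\dots,f_p$ that some base satisfies. Then one can find a base that exceeds each budget by a factor of at most $1+\varepsilon$ and whose $f_1$-value is at most that of every base within the budgets. The running time is $N^{O(p^2/\varepsilon)}$ times a polynomial in the encoding length.

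**Corollary 4.3.** *Let $p\ge2$ be fixed, and let all objectives be minimized. For any matroid, a $(1,1+\varepsilon,\dots,1+\varepsilon)$-approximation can be computed with $L^{O(p)}$ calls, $L^{O(p^3/\varepsilon)}$ independence tests in minors of size $L^{O(p)}$, and further time*
$$mL^{O(p)}+L^{O(p^3/\varepsilon)}.$$
*In particular, a spanning tree that respects one feasible budget exactly and costs at most $1+\varepsilon$ times the optimum under this budget can be found in time $mL^{O(1)}+L^{O(1/\varepsilon)}$.*

*Proof.* Let $\varepsilon':=\varepsilon/8$ and run Algorithm 1 with this accuracy. On each minor, run the algorithm of [14] with accuracy $\varepsilon'$ for all budget vectors whose entries are zero or powers of $1+\varepsilon'$ in $[1,2mU]$. Then select one candidate per group as in the proof of Theorem 4.1.

The reduction, the rounding of the budgets, their violation, and the selection each lose a factor of at most $1+\varepsilon'$ in $f_2,\dots,f_p$ and nothing in $f_1$. Since $(1+\varepsilon')^4\le1+\varepsilon$, the first claim follows.

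For the second claim, let $f_1$ be the budgeted objective and $f_2$ the cost. Among the computed trees that respect the budget, return a cheapest one. Independence tests in the graphic minors take time polynomial in $N$. ∎

## 5. Conclusion

Weighted sums of the original objectives cannot approximate multiobjective matroid problems within a factor below $p$. Weighted sums of one objective and the class counts, however, reduce them to instances of size polynomial in $\log m$ and $1/\varepsilon$, with arbitrarily small loss and for both minimization and maximization. For spanning trees with a fixed number of objectives, this gives an MFPTAS whose dependence on the size of the graph is optimal up to logarithmic factors.

We have not optimized the exponents of $L$, and the algorithm is not practical as stated. It would be interesting to know whether the number of calls can be brought close to $L^{p-1}$, the number used in [4] for the factor $p+\varepsilon$. Our scheme with one exact objective is fully polynomial only when the coefficients of that objective are polynomially bounded. Finally, Lemma 2.2 relies on the exchange structure of a single matroid, so extending the reduction to arborescences or assignments would require a different argument.

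## Appendix A. Proof of Lemma 3.1

For a vector $\pi$, define the residuals
$$g_i(\pi):=z_i(\mathrm{Greedy}(c^\pi))-D_i(\pi_i).$$
Let $Z:=m+\sum_i|\tau_i|$. We start at $\pi=\beta$, where $\|g\|_2\le Z$. Every iteration will decrease $\|g\|_2$, so $|D_i(\pi_i)-\tau_i|\le2Z$ holds at the start of every iteration.

Let $T_i$ be the interval $\{t:|D_i(t)-\tau_i|\le3Z\}$. Choose a step size $\zeta$, the reciprocal of a positive integer, with two properties:

- all $\beta_i$ belong to $\zeta\mathbb Z$;
- $D_i$ changes by at most $1$ when its argument moves by $\zeta$ from a point of $T_i$.

The length of $T_i$ and the derivative of $D_i$ within distance $1$ of $T_i$ are both $2^{O(q\lambda)}$. Hence $\zeta$ can be chosen with encoding length $(qK\lambda)^{O(1)}$. All $\pi_i$ will remain in $\zeta\mathbb Z$.

*One iteration.* Suppose that $\|g\|_\infty>\Delta$. We assume that the maximum is attained by a positive coordinate. Otherwise, the same argument applies to $-g$, with weights lowered instead of raised.

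Let $\Gamma:=\|g\|_\infty/K>8K^2$. At most $K-1$ residuals lie strictly between $0$ and $K\Gamma$. So there is $\omega\in\{0,\Gamma,\dots,(K-1)\Gamma\}$ such that no residual lies in $(\omega,\omega+\Gamma)$. Let $S:=\{i:g_i\ge\omega+\Gamma\}$, which is nonempty.

Consider $\pi+\mu\mathbf 1_S$ for $\mu=0,\zeta,2\zeta,\dots$. As $\mu$ grows, an element of a class in $S$ can only gain predecessors in the greedy order, and any other element can only lose predecessors. Thus $z_i$ is nonincreasing for $i\in S$ and nondecreasing for $i\notin S$.

Let $\sigma(\mu)$ be the total decrease of the residuals in $S$. It is nondecreasing in $\mu$. The residuals outside $S$ can only increase. Their total increase is at most $\sigma(\mu)$, because $\sum_iz_i$ is constant and the $D_i$ are increasing.

Choose the smallest $\mu$ with $\sigma(\mu)\ge\Gamma/4$, and replace $\pi$ by $\pi+\mu\mathbf 1_S$. Once $\pi_i+\mu$ has left $T_i$ for some $i\in S$, we have $\sigma(\mu)\ge Z\ge\Gamma$. Therefore, binary search finds $\mu$ with $(qK\lambda)^{O(1)}$ calls, and $\pi_i+\mu-\zeta\in T_i$ for all $i\in S$.

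*The last step is small.* Between $\mu-\zeta$ and $\mu$, the terms $D_i$ increase by at most $K$ in total. At both ends, all element weights are multiples of $\zeta$, so their order is constant strictly in between. A base that is optimal at $\mu-\zeta/2$ is therefore optimal at both ends. By Lemma 2.4(a), the greedy bases at the two ends have a symmetric difference of size at most $2K^2$, so at most $K^2$ elements leave the base. Writing $\sigma=\sigma(\mu)$, we obtain
$$\Gamma/4\le\sigma\le\Gamma/4+K+K^2\le\Gamma/2.$$

*Progress.* A residual $g_i\ge\omega+\Gamma$ that decreases by $t\le\sigma$ lowers $\|g\|_2^2$ by at least $t(2\omega+2\Gamma-\sigma)$. A residual $g_i\le\omega$ that increases by $t\le\sigma$ raises it by at most $t(2\omega+\sigma)$. Since $\omega\ge0$, the net decrease is at least
$$\sigma(2\omega+2\Gamma-\sigma)-\sigma(2\omega+\sigma)=2\sigma(\Gamma-\sigma)\ge\frac{\Gamma^2}{4}\ge\frac{\|g\|_2^2}{4K^3}.$$

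Consequently, $\|g\|_\infty\le\Delta$ after $O(K^3\log Z)$ iterations. Apart from the calls, the work consists of forming and sorting weights, counting elements, and evaluating the $D_i$. All numbers have encoding length $(qK\lambda)^{O(1)}$, which gives the stated bounds. ∎
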